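# A Tight Error Floor for Few-Shot MAML with Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-agnostic meta-learning (MAML) seeks an initialization that performs well after a few gradient steps on a small sample. For $\mu$-strongly convex, $L$-smooth losses with $\rho$-Lipschitz Hessians and gradients bounded by $G$, the standard guarantees on excess risk and regret require an inner step size $\alpha\le\mu/(8\rho G)$. No positive step size meets this condition when $\mu=0$. We determine what is achievable beyond it.

Consider $K$ inner steps with $K\alpha L\le1/2$, initializations in a ball of radius $D$, and $t=K\alpha G$. We prove that a gradient-only method reaches excess risk of order
$$t^2\min\{L,\ \sqrt{\rho G},\ \rho D,\ \rho^2t^2/\mu\}$$
with a number of samples independent of the dimension $d$, and with no assumption on task similarity. Conversely, suppose that $\rho t/\mu$ and $L/\mu$ exceed an absolute constant, that $t\le D$, and that $\mu D\le G/2$. Then improving on this error by more than a constant factor requires $\Omega(d)$ samples. It also requires $e^{\Omega(d)}$ derivative queries, even for two noiseless tasks. The classical step-size condition is therefore, up to a constant, the boundary of both dimension-free learning and efficient black-box optimization.

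## 1 Introduction

Personalization and few-shot prediction require a model to adapt to a new task from a handful of examples. MAML [1] prepares for this by minimizing the loss measured *after* adaptation. The adaptation step contains a gradient, so the resulting objective can be nonconvex even when every loss is strongly convex.

Finn et al. [2] showed that convexity survives if $\alpha\le\min\{1/(2L),\mu/(8\rho G)\}$, and deduced logarithmic regret for online meta-learning. Under the same condition, Fallah et al. [3] proved that the excess test error vanishes at a dimension-free rate. They explain that the condition is imposed to keep the objective convex, and that their stability technique is largely confined to that case.

This leaves a basic question unanswered. Can the best initialization still be learned when the condition fails, and if not, how closely can it be approached? The question arises at every step size for merely convex losses. The argument of [2] then gives only weak convexity, and hence an optimality gap of order $\rho tD^2$, which is linear in the step size.

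We answer the question with matching bounds. The difficulty in the upper bound is that the negative curvature of the objective can be of order $\rho t$, so a pointwise Hessian estimate is insufficient. We instead compare two whole adaptation paths and charge the nonlinearity of the support gradient to the Bregman divergence of the query loss. The difficulty in the lower bound is that a convex loss cannot hide a deep local well. We instead hide a small increase of curvature, which adaptation turns into a well.

Our contributions are the following.

- **Near-convexity.** Between points at distance $r$, the objective violates the convexity inequality by at most $O(\rho t^2r)$, compared with the classical $O(\rho tr^2)$. Every stationary point is therefore within $O(t^2\min\{\rho D,\rho^2t^2/\mu\})$ of the global minimum.
- **Dimension-free test error.** One pass of Hessian-free MAML or of joint training, chosen according to the parameters, attains the error in the abstract. The bound holds for any number of shots.
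- **Matching lower bounds.** In the range stated above, a smaller order of error needs linearly many samples and exponentially many queries in $d$. Sublinear regret that is uniform in the dimension is also impossible.

## 2 Related Work

**Optimization of MAML.** Convergence to stationary points is established in [4] for one inner step and in [5] for $K$ steps of size $O(1/(KL))$. We take the finite-difference treatment of Hessian-vector products from [4]. Mishchenko et al. [6] exhibit nonconvex MAML objectives for convex tasks and study Moreau envelopes instead. Wang et al. [7] bound the optimality gap of stationary points through the representation power of the model. Molybog and Lavaei [8] obtain benign landscapes for sufficiently similar tasks. Our bounds depend only on the regularity constants of the losses.

**Generalization and regret.** The closest results are [2,3], whose loss class we use. Theorem 1(i) below is their convexity argument carried out for $K$ steps. The other results concern the range that it does not cover. Our analysis of joint training uses the expansion of the meta-objective in gradient inner products from Nichol et al. [9].

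**Proof techniques.** Zhang et al. [10] recently introduced a second-order self-bounding inequality for convex finite sums. The first inequality of Lemma 1(ii) is of this type, and we claim no novelty for it. Hiding a perturbation in one of exponentially many regions goes back to Nemirovski and Yudin [11]. Random subsets of nearly orthogonal directions were used by Feldman [12], following Shalev-Shwartz et al. [13]. Our construction realizes these devices through the adaptation step while keeping every loss convex.

## 3 Few-Shot Meta-Learning with Convex Losses

### 3.1 Problem Formulation

Let $\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le D\}$. An *episode* is a random pair $(s,q)$ consisting of a support loss and a query loss. Adaptation from $\theta$ computes
$$\theta_0=\theta,\qquad \theta_{k+1}=\theta_k-\alpha\nabla s(\theta_k),\qquad \phi_s(\theta)=\theta_K. \tag{1}$$
The goal is to minimize
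$$F(\theta)=\mathbb E\,q(\phi_s(\theta)),\qquad F^*=\min_{\theta\in\Theta}F(\theta). \tag{2}$$

In a *few-shot problem*, a task is a distribution over sample losses. An episode draws a task, lets $s$ be the average of $n_s$ independent losses from it, and lets $q$ be one further loss from it. For $K=1$, (2) is the population objective of [3].

Throughout, $\tau=K\alpha$ and $t=\tau G$. Derivatives are measured in operator norm. The Bregman divergence of $f$ is
$$B_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$

### 3.2 A Gradient-Only Algorithm

We use projected stochastic gradient descent with one of two familiar directions.

- **Meta mode.** Run (1), set $u_K=\nabla q(\theta_K)$, and compute
$$u_k=u_{k+1}-\frac{\alpha}{h}\big[\nabla s(\theta_k+hu_{k+1})-\nabla s(\theta_k)\big],\qquad k=K-1,\dots,0. \tag{3}$$
The direction is $u_0$. This is Hessian-free MAML with difference parameter $h>0$.
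- **Joint mode.** The direction is $\nabla q(\theta)$. Adaptation is used only at test time.

> **Algorithm 1**
>
> **Input:** a mode, a number of episodes $N$, step sizes $\gamma_j$, and $h$.
> 1. Set $\theta^1=0$.
> 2. For $j=1,\dots,N$, draw a fresh episode, compute the direction $u^j$ at $\theta^j$, and set $\theta^{j+1}=\Pi_\Theta(\theta^j-\gamma_ju^j)$.
> 3. Return $\hat\theta$ chosen uniformly from $\theta^1,\dots,\theta^N$.

Each episode costs at most $2K+1$ gradient evaluations.

## 4 Performance Analysis

We first describe the landscape of $F$, then bound the test error of Algorithm 1, and finally show that the bound is optimal.

### 4.1 Landscape Analysis

**Assumption 1 (Losses).** Every loss $f$ is twice continuously differentiable on $\mathbb R^d$, with $\mu I\preceq\nabla^2f\preceq LI$ and a $\rho$-Lipschitz Hessian. Moreover, $\|\nabla f\|\le G$ on $\Theta$. Here $\mu\ge0$ and $L,\rho,G,D>0$.

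**Assumption 2 (Balance).** The support and query losses have the same finite mean: $\mathbb E\,s(\theta)=\mathbb E\,q(\theta)=:J(\theta)$ for all $\theta$.

**Assumption 3 (Inner Steps).** $0<K\alpha L\le1/2$.

Assumption 1 is preserved by averaging. Assumption 2 holds in every few-shot problem, however different the tasks are. For $K=1$, Assumption 3 is the first half of the condition in [2,3]. We drop the second half.

**Definition 1 (Error Floor).** With the convention $1/0=\infty$, let
$$\Lambda=\min\Big\{L,\ \sqrt{\rho G},\ \rho D,\ \frac{\rho^2t^2}{\mu}\Big\},\qquad
\varepsilon_\star=\begin{cases}0,&\rho t\le\mu/8,\\ t^2\Lambda,&\rho t>\mu/8.\end{cases}$$

The first lemma controls the square root of a Bregman divergence when one or both of its arguments move.

**Lemma 1.** *Let $f$ satisfy Assumption 1. Put $\beta_f=\sqrt{B_f}$ and*
$$N_f(x,y)=\nabla f(x)-\nabla f(y)-\nabla^2f(y)(x-y).$$
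*For all $x,y,e\in\mathbb R^d$, with $r=\|x-y\|$:*

*(i) $\|\nabla f(x)-\nabla f(y)\|\le\sqrt{2L}\,\beta_f(x,y)$ and $|\beta_f(x+e,y)-\beta_f(x,y)|\le\sqrt{L/2}\,\|e\|$.*

*(ii) $\|N_f(x,y)\|\le2\sqrt{\rho r}\,\beta_f(x,y)$ and $|\beta_f(x+e,y+e)-\beta_f(x,y)|\le\sqrt{\rho r}\,\|e\|$.*

*Proof.* See Appendix A. ∎

**Theorem 1 (Near-Convexity).** *Under Assumptions 1–3, for $\theta,\theta'\in\Theta$ and $r=\|\theta'-\theta\|$:*

*(i) $B_F(\theta',\theta)\ge(\mu/8-3\rho t/4)\,r^2$.*

*(ii) $B_F(\theta',\theta)\ge\mu r^2/16-96\rho t^2r$.*

*Proof.* We split $B_F$ into the divergence of the query loss and a remainder caused by the nonlinearity of adaptation. Lemma 1 relates both to divergences at the starting points, where Assumption 2 makes them comparable. Appendix B gives the full argument. ∎

**Corollary 1.** *Let $\varepsilon_M=0$ if $\rho t\le\mu/8$, and otherwise let*
$$\varepsilon_M=t^2\min\{192\rho D,\ 8\cdot96^2\rho^2t^2/\mu\}.$$
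*Under Assumptions 1–3, for all $\theta,\theta'\in\Theta$,*
$$F(\theta)-F(\theta')\le\langle\nabla F(\theta),\theta-\theta'\rangle-\frac{\mu}{32}\|\theta-\theta'\|^2+\varepsilon_M. \tag{4}$$
*In particular, every first-order stationary point of $F$ on $\Theta$ satisfies $F(\theta)-F^*\le\varepsilon_M$.*

*Proof.* If $\rho t\le\mu/8$, use Theorem 1(i). Otherwise use (ii) and maximize $96\rho t^2r-\mu r^2/32$ over $0\le r\le2D$. At a stationary point the inner product in (4) is nonpositive. ∎

The corollary turns convergence to stationarity on (2), by any method, into a global guarantee.

### 4.2 Test Error after Adaptation

Corollary 1 accounts for the last two terms of $\Lambda$. The first two are attained by joint training.

**Lemma 2.** *Suppose that Assumptions 1–3 hold and $\Lambda\in\{L,\sqrt{\rho G}\}$. Then, for $\theta\in\Theta$,*
$$F(\theta)-F^*\le2\big(J(\theta)-\min_\Theta J\big)+24\,t^2\Lambda .$$

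*Proof.* See Appendix C. ∎

Define
$$S_N=\min\Big\{\frac{GD}{\sqrt N},\ \frac{G^2(1+\ln N)}{\mu N}\Big\}.$$
Take $\gamma_j=2D/(3G\sqrt N)$ if the first term is the smaller, and $\gamma_j=16/(\mu j)$ otherwise. Take $h\le S_N/(\rho tGD)$.

**Theorem 2 (Dimension-Free Test Error).** *Under Assumptions 1–3, meta mode satisfies*
$$\mathbb EF(\hat\theta)-F^*\le\varepsilon_M+21S_N .$$
*Suppose that joint mode is used when $\rho t>\mu/8$ and $\Lambda\in\{L,\sqrt{\rho G}\}$, and meta mode is used otherwise. Then, for an absolute constant $C$,*
$$\mathbb EF(\hat\theta)-F^*\le C\varepsilon_\star+36S_N .$$

*Proof.* Inequality (4) replaces convexity in the usual analysis of projected gradient descent. See Appendix D. ∎

The bound depends on neither the dimension nor the number of shots. It depends on $K$ and $\alpha$ only through their product.

### 4.3 Statistical and Computational Lower Bounds

**Theorem 3 (Optimality of the Floor).** *There are absolute constants $c_0,c>0$ with the following property. Suppose that Assumption 3 holds and*
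$$\mu\le c_0\min\{L,\rho t\},\qquad t\le D,\qquad \mu D\le G/2. \tag{5}$$
*Fix $n_s\ge1$ and $d\ge200$. For each kind of randomized learner below, there is a distribution over few-shot problems, each with two equally likely tasks satisfying Assumption 1, on which every learner of that kind returns $\hat\theta\in\mathbb R^d$ with*
$$\Pr\big[F(\hat\theta)-F^*\ge c\,\varepsilon_\star\big]\ge3/4 .$$

*(i) The learner sees at most $d/50$ sample losses from each task, as entire functions, and has unlimited computation.*

*(ii) The learner makes at most $e^{d/50}$ adaptive queries. A query returns the value and all derivatives of a loss at any point of $\mathbb R^d$. In this case each task consists of a single deterministic loss.*

*Proof.* The two tasks have opposite slopes along one coordinate. In one task, the curvature along that coordinate is slightly larger on a hidden spherical cap. Every initialization outside the cap has excess risk at least $c\varepsilon_\star$, and neither kind of learner can locate the cap. Appendix E gives the construction and the estimates. ∎

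The last two conditions in (5) are mild. Assumption 1 already forces $\mu D\le G$, and $t\le D$ is automatic when $G\le2LD$.

Theorems 2 and 3 reveal a jump. Fix a sufficiently large condition number $L/\mu$, and stay within the last two conditions of (5). The floor is zero for $K\alpha\le\mu/(8\rho G)$, but it is already of order $\mu^3/\rho^2$ at a step size larger by a constant factor. It then grows as $\alpha^4$, and eventually as $\alpha^2$. For $\mu=0$, it is
$$\Theta\big(K^2\alpha^2G^2\min\{L,\sqrt{\rho G},\rho D\}\big).$$

The theorems also identify an optimal method in each regime. MAML is optimal when one of the last two terms of $\Lambda$ is the smallest. Otherwise, no learner of either kind in Theorem 3 improves on joint training by more than a constant factor in the worst case.

**Corollary 2 (Online Meta-Learning).** *Under the hypotheses of Theorem 3, if $d\ge50N(n_s+1)$, then every online learner playing in $\Theta$ has expected regret at least $\frac34cN\varepsilon_\star$ over $N$ independent episodes of some few-shot problem.*

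*Proof.* Each play depends on at most $d/50$ sample losses. Apply Theorem 3(i) to each round, sum over the rounds, and average over the problem. The expected loss of the best initialization in hindsight is at most $NF^*$. ∎

Finally, the quadratic dependence on the step size requires Assumption 2.

**Proposition 1 (Role of Balance).** *Let $\mu=0$, $K=1$ and $d\ge200$, and drop Assumption 2. There is a distribution over episode laws satisfying Assumption 1 on which every learner that sees at most $d/50$ episodes has excess risk $\Omega(t\min\{LD,\rho D^2,G\})$ with probability at least $3/4$.*

*Proof.* See Appendix F. ∎

## 5 Conclusion

We determined, up to absolute constants, how well a MAML initialization can be learned for convex losses once the small-step condition fails. In the range (5), the same quantity $\varepsilon_\star$ limits dimension-free learning and subexponential black-box optimization, and gradient-only methods attain it.

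Several questions remain. We have not identified the exact constant at which the transition occurs, or the floor when $t>D$, $K\alpha L>1/2$, or $L/\mu$ is close to one. The computational lower bound is proved in the oracle model. Our test-error bound uses each episode once, and the generalization of multi-pass MAML beyond the small-step condition is still open.

# Appendix

## A Proof of Lemma 1

Let $U\ge0$ have an $M$-Lipschitz gradient on $\mathbb R^d$. A gradient step with step size $1/M$ shows that $\|\nabla U\|^2\le2MU$. Consequently,
$$U(x+e)\le U(x)+\sqrt{2MU(x)}\,\|e\|+\tfrac M2\|e\|^2=\big(\sqrt{U(x)}+\sqrt{M/2}\,\|e\|\big)^2 .$$
Thus $\sqrt U$ is $\sqrt{M/2}$-Lipschitz.

For (i), apply these two facts to $e\mapsto B_f(x+e,y)$, with $M=L$.

For (ii), apply them to $e\mapsto B_f(x+e,y+e)$, whose gradient is $N_f(x+e,y+e)$. Both $\nabla f(x+e)-\nabla f(y+e)$ and $\nabla^2f(y+e)(x-y)$ are $\rho r$-Lipschitz in $e$, so we may take $M=2\rho r$. ∎

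## B Proof of Theorem 1

Fix an episode, and let $\theta_k,\theta'_k$ be the paths (1) started at $\theta,\theta'$. For any average $\bar H$ of Hessians of $s$, the eigenvalues of $I-\alpha\bar H$ lie in $[1-\alpha L,1]$. At each step, both $\nabla s(\theta_k)$ and $\theta'_k-\theta_k$ are multiplied by matrices of this form. By Assumption 3,
$$\|\theta_k-\theta\|\le k\alpha G\le t,\qquad \tfrac r2\le\|\theta'_k-\theta_k\|\le r,\qquad \|\nabla q(\theta_K)\|\le G+Lt\le\tfrac32G. \tag{6}$$

Let $\eta_k=\theta'_k-\theta_k-\frac{\partial\theta_k}{\partial\theta}(\theta'-\theta)$. Then $\eta_0=0$ and
$$\eta_{k+1}=\big(I-\alpha\nabla^2s(\theta_k)\big)\eta_k-\alpha N_s(\theta'_k,\theta_k).$$
The gradients of $q\circ\phi_s$ are locally bounded uniformly over episodes, so we may differentiate under the expectation. The chain rule gives
$$B_F(\theta',\theta)=\mathbb E\big[B_q(\theta'_K,\theta_K)+\langle\nabla q(\theta_K),\eta_K\rangle\big].$$
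Put $X=(\mathbb EB_q(\theta'_K,\theta_K))^{1/2}$. By (6), $X^2\ge\mu r^2/8$ and
$$B_F(\theta',\theta)\ge X^2-\tfrac32G\alpha\sum_{k<K}\mathbb E\|N_s(\theta'_k,\theta_k)\|. \tag{7}$$
Part (i) follows from the Taylor bound $\|N_s(\theta'_k,\theta_k)\|\le\rho r^2/2$.

For part (ii), put $a=t\sqrt{\rho r}$ and $\beta_f^k=\beta_f(\theta'_k,\theta_k)$ for $f\in\{s,q\}$. To pass from $(\theta',\theta)$ to $(\theta'_k,\theta_k)$, first shift both points by $\theta_k-\theta$. Then shift the first point by
$$-\alpha\sum_{j<k}\big(\nabla s(\theta'_j)-\nabla s(\theta_j)\big).$$
Apply Lemma 1(ii) to the first shift and Lemma 1(i) to the second. This yields
$$|\beta_f^k-\beta_f^0|\le a+\alpha L\sum_{j<k}\beta_s^j. \tag{8}$$
For $f=s$, induction gives $\beta_s^k\le(1+\alpha L)^k(\beta_s^0+a)$. Since $e^x-1\le4x/3$ on $[0,1/2]$,
$$\alpha\sum_{k<K}\beta_s^k\le\tfrac43\tau(\beta_s^0+a). \tag{9}$$

The Bregman divergence is linear in the function. Assumption 2 therefore gives
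$$\mathbb E(\beta_s^0)^2=\mathbb E(\beta_q^0)^2=B_J(\theta',\theta)=:\beta^2 .$$
By (8), (9) and $\tau L\le1/2$, we have $\beta_q^0\le\beta_q^K+a+\frac23(\beta_s^0+a)$. Taking $L^2$ norms gives $\beta\le X+a+\frac23(\beta+a)$, that is,
$$\beta\le3X+5a .$$
By Lemma 1(ii) and (9), the term subtracted in (7) is at most
$$\tfrac32G\cdot2\sqrt{\rho r}\cdot\tfrac43\tau(\beta+a)=4a(\beta+a)\le12aX+24a^2\le\tfrac12X^2+96a^2 .$$
Hence $B_F(\theta',\theta)\ge X^2/2-96a^2\ge\mu r^2/16-96\rho t^2r$. ∎

## C Proof of Lemma 2

We first find $L'\le4\Lambda$ such that every loss $f$ has Hessian norm at most $L'$ within distance $t$ of $\Theta$, and
$$\|\nabla f(x)-\nabla f(y)\|^2\le2L'B_f(x,y)\qquad(x,y\in\Theta). \tag{10}$$
If $\Lambda=L$, take $L'=L$.

If $\Lambda=\sqrt{\rho G}$, take $L'=4\Lambda$ and $r_0=\sqrt{G/\rho}$. Then $r_0\le D$ and $t\le G/(2L)\le r_0/2$. For $\|x\|\le D-r_0$, expand $\nabla f(x\pm r_0e)$ for unit vectors $e$ to obtain
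$$\|\nabla^2f(x)\|\le G/r_0+\rho r_0/2 .$$
On the ball of radius $D+r_0$, the Hessian norm is therefore at most $G/r_0+5\rho r_0/2\le L'$. For $x,y\in\Theta$, a gradient step on $B_f(\cdot,y)$ from $x$ with step size $1/L'$ has length at most $2G/L'=r_0/2$. It stays in that ball, and nonnegativity of $B_f$ gives (10).

For $\theta\in\Theta$, (6) implies $\|\theta_K-\theta+\tau\nabla s(\theta)\|\le L'\tau t/2$. Let $Q(\theta)=\mathbb E\langle\nabla q(\theta),\nabla s(\theta)\rangle$. Expanding $q$ at $\theta$ gives
$$|F(\theta)-J(\theta)+\tau Q(\theta)|\le L't^2 .$$

Let $\theta^\circ$ minimize $J$ on $\Theta$, and put $Y(\theta)=J(\theta)-J(\theta^\circ)$. First-order optimality gives $B_J(\theta,\theta^\circ)\le Y(\theta)$. By (10), Jensen's inequality and Assumption 2,
$$\tau|Q(\theta)-Q(\theta^\circ)|\le2t\sqrt{2L'Y(\theta)}\le Y(\theta)+2L't^2 .$$
Consequently,
$$-3L't^2\le F(\theta)-J(\theta^\circ)+\tau Q(\theta^\circ)\le2Y(\theta)+3L't^2 .$$
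Use the upper bound at $\theta$ and the lower bound at a minimizer of $F$. ∎

## D Proof of Theorem 2

Put $\bar G=3G/2$. Recursion (3) has the form $u_k=(I-\alpha\bar H_k)u_{k+1}$, where $\bar H_k$ is an average of Hessians of $s$ and
$$\|\bar H_k-\nabla^2s(\theta_k)\|\le\rho h\|u_{k+1}\|/2 .$$
By (6), $\|u_k\|\le\bar G$ for all $k$. Replacing each $\bar H_k$ by $\nabla^2s(\theta_k)$ produces the exact gradient of $q\circ\phi_s$. All factors have norm at most one, so $u_0$ differs from that gradient by at most $\tau\rho h\bar G^2/2=\frac98\rho tGh$.

Let $\theta^*$ minimize $F$ on $\Theta$, and let $r_j=\|\theta^j-\theta^*\|\le2D$. By (4) and the choice of $h$,
$$\mathbb EF(\theta^j)-F^*\le\mathbb E\Big[\langle u^j,\theta^j-\theta^*\rangle-\frac\mu{32}r_j^2\Big]+\varepsilon_M+\frac94S_N .$$

The rest is the standard argument for online gradient descent [14]. Nonexpansiveness of the projection gives
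$$\langle u^j,\theta^j-\theta^*\rangle\le\frac{r_j^2-r_{j+1}^2}{2\gamma_j}+\frac{\gamma_j\bar G^2}{2}.$$
For the constant step size, telescoping with $r_1\le D$ bounds the average of the bracketed terms by $\bar GD/\sqrt N$. For $\gamma_j=16/(\mu j)$, the distance terms sum to at most zero, leaving $8\bar G^2(1+\ln N)/(\mu N)$. With the prescribed choice, the average is at most $18S_N$. This proves the first claim.

In joint mode, the same calculation applies to the $\mu$-strongly convex function $J$, with no bias and no additive error. It gives $\mathbb EJ(\hat\theta)-\min_\Theta J\le18S_N$, and Lemma 2 applies. Whenever meta mode is selected, $\varepsilon_M\le8\cdot96^2\varepsilon_\star$. This proves the second claim. ∎

## E Proof of Theorem 3

### E.1 A convex family with hidden caps

Let $V$ be a maximal set of unit vectors in $\mathbb R^{d-1}$ with pairwise inner products at most $1/4$. On the unit sphere of $\mathbb R^n$, the cap $\{y:\langle v,y\rangle\ge\epsilon\}$ has normalized measure at most $e^{-n\epsilon^2/2}$ [15, Lemma 2.2]. By maximality, the caps with $v\in V$ and $\epsilon=1/4$ cover the sphere. Hence $|V|\ge e^{(d-1)/32}$.

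Write $x=(y,\zeta)\in\mathbb R^{d-1}\times\mathbb R$, and define
$$C_v=\{x:\|x\|\le15,\ \langle v,y\rangle\ge12\}.$$
These compact sets are pairwise disjoint, since a common point would give $24\le\langle v+v',y\rangle\le15\sqrt{5/2}<24$.

Fix four smooth functions of one variable, independently of all parameters:

- $\omega$ is even and convex, equals $\zeta^2/2$ on $[-16,16]$, and has compactly supported second derivative.
- $P$ is convex and vanishes on $(-\infty,13]$. Its second derivative is compactly supported and is positive on $(13,16)$.
- $\chi$ takes values in $[0,1]$, equals $1$ on $(-\infty,14]$, and vanishes on $[15,\infty)$.
- $\psi$ is convex, vanishes on $(-\infty,12]$, and satisfies $0<\psi\le1$ on $(12,16]$.

For $\delta\in(0,1/2]$, $\sigma\in(0,1]$ and $A\subseteq V$, let
$$b_v(x)=\chi(\|x\|)\,\frac{(\zeta+2\sigma)^2}{2}\,\frac{\delta\psi(\langle v,y\rangle)}{1-\delta\psi(\langle v,y\rangle)},\qquad
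W_A(x)=\omega(\zeta)+P(\|x\|)+\sum_{v\in A}b_v(x),$$
where $b_v=0$ for $\|x\|\ge15$. Each $b_v$ is smooth and supported in $C_v$.

**Lemma 3.** *There are absolute constants $\delta$ and $M\ge1$ such that, for all $A$ and $\sigma$, the function $W_A$ is convex, its derivatives of orders one to three have norm at most $M$, and $0\le W_A\le3W_\emptyset+4\sigma^2$.*

*Proof.* On $\|x\|\ge13$, the first three derivatives of $\|x\|$ are bounded independently of $d$. By the chain and product rules, those of $W_\emptyset$ are $O(1)$ and those of $b_v$ are $O(\delta)$, with absolute constants. Near any point at most one $b_v$ is nonzero. This gives $M$, and it suffices to check convexity for $A=\{v\}$.

On $\|x\|<14$,
$$W_{\{v\}}(x)=P(\|x\|)+\frac{(\zeta+2\sigma)^2}{2\big(1-\delta\psi(\langle v,y\rangle)\big)}-2\sigma\zeta-2\sigma^2 .$$
This is convex, because the square of an affine function divided by a positive concave function is convex.

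On $14\le\|x\|\le15$, the Hessian of $P(\|x\|)$ has eigenvalues $P''(\|x\|)$ and $P'(\|x\|)/\|x\|$. These are bounded below by a positive absolute constant, which exceeds $\|\nabla^2b_v\|$ for small $\delta$. On $\|x\|>15$, the function agrees with the convex function $W_\emptyset$.

Finally, on $C_v$ we have $0\le b_v\le(\zeta+2\sigma)^2/2\le\zeta^2+4\sigma^2\le2W_\emptyset+4\sigma^2$. ∎

Fix these $\delta$ and $M$, and put $\delta_1=\delta\psi(13)/(1-\delta\psi(13))\in(0,1]$.

### E.2 The two tasks

Let $\xi=\delta_1/(4000M^2)$ and $c_0=\xi^8$, and set
$$\lambda=\xi^5\Lambda,\qquad R=\frac1{15}\max\Big\{t,\frac{\lambda}{\xi\rho}\Big\},\qquad g=\xi G,\qquad t_0=\tau g=\xi t,\qquad \sigma=\frac{t_0}{R}\le15\xi .$$
Since $G\ge2Lt$, $D\ge t$ and $\mu\le\rho t$, we have $\Lambda\ge\min\{L,\rho t\}$. Thus (5) gives $\mu\le\xi^3\lambda$. We also have
$$15R\le D,\qquad \lambda/R\le15\xi\rho,\qquad \lambda R\le\xi G,\qquad \mu(15R)^2\le\xi\lambda t_0^2. \tag{11}$$
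The first inequality uses $t\le D$ and $\Lambda\le\rho D$, and the second is immediate. The third uses $\Lambda t\le Lt\le G/2$ and $\Lambda^2\le\rho G$. The fourth uses $\mu\le\xi^3\lambda$ if $15R=t$, and $\mu\Lambda\le\rho^2t^2$ otherwise.

Let $z$ denote the last coordinate of $\theta$, and define
$$w_A(\theta)=\lambda R^2W_A(\theta/R)+\tfrac\mu2\|\theta\|^2 .$$
The Hessian of $w_A$ lies between $\mu I$ and $\bar\lambda I$, where $\bar\lambda=2M\lambda\le L$. It is Lipschitz with constant $\bar\rho=M\lambda/R\le\rho$. Moreover, $g+M\lambda R+\mu D\le G$. Hence all the functions $\pm gz+w_A$ satisfy Assumption 1.

Draw $v^*$ uniformly from $V$ and fix $\pi\in\{0,1/2\}$. The tasks are as follows.

- A sample from the first task is $gz+w_A$. The set $A$ contains $v^*$, and contains each other element of $V$ independently with probability $\pi$.
- A sample from the second task is always $-gz+w_\emptyset$.

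Write $\pi_{v^*}=1$, and $\pi_v=\pi$ for $v\ne v^*$.

### E.3 Expansion of the objective

**Lemma 4.** *Let $s=\pm gz+w$ and $q=\pm gz+\tilde w$, with the same sign, where $w,\tilde w$ are averages of functions $w_A$. For every $\theta\in\mathbb R^d$,*
$$q(\phi_s(\theta))=\pm gz-\tau g^2+\tilde w\mp t_0\,\partial_z(w+\tilde w)+\frac{t_0^2}{2}\,\partial_z^2\Big(\tilde w+\big(1-\tfrac1K\big)w\Big)+\mathcal E,$$
*with all functions evaluated at $\theta$. The error satisfies $|\mathcal E|\le5\tau\Gamma^2+\bar\rho t_0^3/3$, where*
$$\Gamma=\max\{\|\nabla w(\theta)\|,\|\nabla\tilde w(\theta)\|\}+\bar\lambda t_0 .$$

*Proof.* Let $\bar\theta_k=\theta\mp k\alpha g\,e_d$, where $e_d$ is the last basis vector. The gradients of $w$ and $\tilde w$ have norm at most $\Gamma$ at these points. Since $\theta_k-\bar\theta_k=-\alpha\sum_{j<k}\nabla w(\theta_j)$,
$$\max_k\|\theta_k-\bar\theta_k\|\le\tau\Gamma+\tau\bar\lambda\max_k\|\theta_k-\bar\theta_k\| .$$
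As $\tau\bar\lambda\le1/2$, this maximum is at most $2\tau\Gamma$. Now
$$q(\theta_K)=\pm gz-\tau g^2\mp\alpha g\sum_{k<K}\partial_zw(\theta_k)+\tilde w(\theta_K).$$
Replacing $\theta_k$ by $\bar\theta_k$ changes the term containing the sum by at most $2t_0\bar\lambda\tau\Gamma\le2\tau\Gamma^2$. It changes the last term by at most $2\tau\Gamma^2+2\bar\lambda\tau^2\Gamma^2\le3\tau\Gamma^2$.

Finally, expand $\partial_zw(\bar\theta_k)$ to first order and $\tilde w(\bar\theta_K)$ to second order at $\theta$. Each of the two terms contributes an error of at most $\bar\rho t_0^3/6$. ∎

Put $\kappa=1-1/(2K)$ and
$$\Psi=w_\emptyset+\kappa t_0^2(\partial_z^2w_\emptyset-\lambda),\qquad
T_v(\theta)=\frac{\lambda R^2}{2}\big(b_v-2\sigma\partial_\zeta b_v+\kappa\sigma^2\partial_\zeta^2b_v\big)(\theta/R).$$
We have $\Psi\ge w_\emptyset/2\ge0$. Indeed, if $|z|\le16R$, then $\partial_z^2w_\emptyset\ge\lambda$. Otherwise $w_\emptyset\ge128\lambda R^2\ge2\lambda t_0^2$, while $\partial_z^2w_\emptyset\ge0$.

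The functions $w,\tilde w$ are nonnegative and $\bar\lambda$-smooth. By Lemma 3, they are at most $3w_\emptyset+4\lambda t_0^2$. The gradient bound at the start of Appendix A therefore gives
$$\Gamma^2\le4\bar\lambda(3w_\emptyset+4\lambda t_0^2)+2\bar\lambda^2t_0^2\le24M\bar\lambda(\Psi+\lambda t_0^2).$$
Also, $\tau\bar\lambda\le M\xi^5$ and $\bar\rho t_0^3/3\le5M\xi\lambda t_0^2$.

The main term of Lemma 4 is affine in $(w,\tilde w)$, so its expectation does not depend on $n_s$. When we average the two tasks, the terms in $gz$ and $\partial_zw_\emptyset$ cancel. With $F_0=\kappa\lambda t_0^2-\tau g^2$ and $\nu=125M^2\xi=\delta_1/32$, we obtain on all of $\mathbb R^d$
$$\Big|F-F_0-\Psi-\sum_{v\in V}\pi_vT_v\Big|\le\nu(\Psi+\lambda t_0^2). \tag{12}$$

### E.4 Good initializations lie in the hidden cap

At the point $(13Rv,0)$, inequality (11) and $\mu\le\xi^3\lambda$ give
$$\Psi=\tfrac\mu2(13R)^2+\kappa\mu t_0^2\le\xi\lambda t_0^2,\qquad
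T_v=\tfrac12\delta_1(2-4+\kappa)\lambda t_0^2\le-\tfrac12\delta_1\lambda t_0^2 .$$
Therefore
$$m:=\inf_{\mathbb R^d}\big[(1+\nu)\Psi+T_v\big]\le-\tfrac14\delta_1\lambda t_0^2 .$$
By rotational symmetry in $y$, the number $m$ does not depend on $v$. Since $m<0$ and $\Psi\ge0$, the infimum is attained in $RC_v\subseteq\Theta$, where all other $T_{v'}$ vanish. Taking $v=v^*$ in (12) gives
$$F^*\le F_0+m+\nu\lambda t_0^2 .$$

Now let $\theta\notin RC_{v^*}$. The sum in (12) equals $\pi T_v(\theta)$ for some $v\ne v^*$. Since $\pi\le1/2$ and $1-\nu\ge(1+\nu)/2$,
$$F(\theta)-F_0\ge\pi\big[(1+\nu)\Psi+T_v\big](\theta)-\nu\lambda t_0^2\ge\tfrac m2-\nu\lambda t_0^2 .$$
Subtracting the two bounds, we find that every $\theta\notin RC_{v^*}$ satisfies
$$F(\theta)-F^*\ge\Big(\frac{\delta_1}{8}-2\nu\Big)\lambda t_0^2=\frac{\delta_1\xi^7}{16}\,t^2\Lambda=:c\,\varepsilon_\star. \tag{13}$$

### E.5 The cap cannot be located

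**Part (i).** Take $\pi=1/2$. The second task carries no information about $v^*$. Give the learner the sets $A_1,\dots,A_n$ behind $n=\lfloor d/50\rfloor$ samples from the first task.

Conditionally on these sets, $v^*$ is uniform on their intersection. The intersection has size $1+Z$, where $Z\sim\mathrm{Bin}(|V|-1,2^{-n})$. The output lies in at most one cap, so
$$\Pr[\hat\theta\in RC_{v^*}]\le\mathbb E\frac1{1+Z}\le\frac{2^n}{|V|}\le2^{d/50}e^{-(d-1)/32}\le\frac14 .$$

**Part (ii).** Take $\pi=0$, so that both tasks are deterministic. Fix the learner's randomness and run it on the reference losses $\pm gz+w_\emptyset$. Its queries and output meet at most $e^{d/50}+1$ caps.

If $RC_{v^*}$ is not among these caps, the true losses agree with the reference losses in a neighborhood of every query. The true run is then identical to the reference run. Hence
$$\Pr[\hat\theta\in RC_{v^*}]\le(e^{d/50}+1)\,e^{-(d-1)/32}\le\frac14 .$$
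In both cases, (13) completes the proof. ∎

## F Proof of Proposition 1

Use the functions $w_A$ of Appendix E with $\mu=0$, $\sigma=1$, $R=D/15$ and $\lambda=M^{-1}\min\{L,\rho R,G/R\}$. They satisfy Assumption 1 by Lemma 3. Draw $v^*$ and $A$ as before, with $\pi=1/2$.

Let $(s,q)$ equal $(w_A,Gz)$ or $(w_\emptyset,-Gz)$ with equal probability. Since the query losses are linear and $K=1$, we have exactly
$$F(\theta)=-\frac{t\lambda R}{2}\sum_{v\in V}\pi_v\,\partial_\zeta b_v(\theta/R).$$

The number $m'=\max\partial_\zeta b_v$ does not depend on $v$, and evaluation at $(13v,0)$ gives $m'\ge2\delta_1$. Thus $F^*=-t\lambda Rm'/2$, whereas $F\ge-t\lambda Rm'/4$ outside $RC_{v^*}$. The gap is at least
$$\delta_1t\lambda R/2=\Omega\big(t\min\{LD,\rho D^2,G\}\big).$$
By the argument for part (i) in Appendix E.5, the learner misses $RC_{v^*}$ with probability at least $3/4$. ∎
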